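\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\AR}{\textsc{Aspect-Ratio}}

\begin{document}

\begin{center}
{\LARGE On the approximability of the aspect ratio\\[3pt] in soft rectangle packing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
We study the problem of partitioning a rectangle into $n$ rectangles of prescribed areas whose largest aspect ratio is as small as possible. In a square region, the algorithm of Nagamochi and Abe (2007) achieves aspect ratio $\max\{3,1+\Gamma\}$, where $\Gamma$ is the largest ratio between two consecutive areas in sorted order. The problem was known to be NP-hard, but even an approximation scheme had not been excluded. We prove that the exponent of $\Gamma$ in this guarantee is optimal: for every $\varepsilon>0$, it is NP-hard to distinguish instances of optimal value at most $1+\varepsilon$ from instances of optimal value greater than $\Gamma^{1-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant approximation ratio, or even the ratio $2^{N^{1-\varepsilon}}$ on inputs of $N$ bits. The same holds for the average aspect ratio. In contrast, the restriction to guillotine partitions can be approximated within a factor polynomial in $n$.

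\medskip
\noindent\textbf{Keywords.} Soft rectangle packing, treemaps, aspect ratio, hardness of approximation, guillotine constraints.

\section{Introduction}

An instance of \AR{} consists of positive rational numbers $a_1,\dots,a_n$ and a rectangular region of area $\sum_i a_i$. A solution is a partition of the region into axis-parallel rectangles of areas $a_1,\dots,a_n$. If rectangle $i$ receives width $w_i$ and height $h_i$, the objective to be minimized is
\[
\Phi=\max_i\ \max\Big(\frac{w_i}{h_i},\frac{h_i}{w_i}\Big).
\]
We denote the optimal value by $\Phi^*$. The optimal value among \emph{guillotine} partitions, which are obtained by recursive edge-to-edge cuts in any number of stages, is denoted by $\Phi^*_G$. With the areas sorted as $a_1\ge\dots\ge a_n$, we let
\[
\Gamma=\max_{i<n}\ a_i/a_{i+1}.
\]

For a square region, Nagamochi and Abe (2007) construct in $\cO(n\log n)$ time a partition with $\Phi\le\max\{3,1+\Gamma\}$. This guarantee can be very far from the optimum. Take four equal areas and a fifth one which is $\Gamma$ times smaller. For large $\Gamma$, the pinwheel of Figure~\ref{fig} makes all five rectangles almost square. It is natural to ask for an algorithm which finds a reasonably good partition whenever a very good one exists.

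\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.7]
\draw (0,0) rectangle (4,4); \draw (2,0)--(2,4) (0,2)--(4,2);
\node at (1,3){$A_1$}; \node at (3,3){$A_2$}; \node at (3,1){$A_3$}; \node at (1,1){$A_4$};
\draw[<->] (4.7,2)--(6.3,2);
\begin{scope}[xshift=7cm]
\fill[gray!50] (1.7,1.7) rectangle (2.3,2.3);
\draw (0,0) rectangle (4,4);
\draw (1.7,1.7)--(1.7,4) (1.7,2.3)--(4,2.3) (2.3,2.3)--(2.3,0) (2.3,1.7)--(0,1.7);
\node at (0.85,2.85){$A_1$}; \node at (2.85,3.15){$A_2$};
\node at (3.15,1.15){$A_3$}; \node at (1.15,0.85){$A_4$};
\end{scope}
\end{tikzpicture}
\caption{A cross (left) can be opened into a pinwheel around a tiny rectangle (right).}
\label{fig}
\end{figure}

Our main result is that no such algorithm runs in polynomial time, unless $\mathrm P=\mathrm{NP}$. For every $\varepsilon>0$, it is NP-hard to distinguish between
\[
\Phi^*\le 1+\varepsilon\qquad\text{and}\qquad \Phi^*>\Gamma^{1-\varepsilon},
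\]
even in a square region (Theorem~\ref{main}). The hard instances can be produced with $\Gamma$ polynomial in $n$, or with $\Gamma$ much larger. This rules out the approximation ratios $\Gamma^{1-\varepsilon}$, $2^{n^c}$ and $2^{N^{1-\varepsilon}}$, where $N$ is the input length (Corollary~\ref{cor}). Since $\Gamma\le 2^{\cO(N)}$, the first and the last of these bounds are tight up to the $\varepsilon$ in the exponent. We also show that $\Phi^*_G$ can be approximated within $\cO(n^4)$ (Theorem~\ref{guill}), so that guillotine constraints make the problem strictly easier to approximate.

The hardness proof is based on \emph{crosses}, that is, points which are a corner of four rectangles. Tiny rectangles of acceptable shape can only be placed where the other rectangles almost form a cross, and we choose their areas so that each such place holds only a few of them. A good partition therefore has many near-crosses. Each cross removes one degree of freedom from the partition. By the planar separator theorem, almost all of this loss appears as polynomial relations within groups of constantly many areas. Finally, we choose areas whose only relations of this kind encode an independent set instance.

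\section{Applications and related work}

\textbf{Land allocation and treemaps.}
Bui, Vidal and H\`a (2018) study soft rectangle packing in connection with the Vietnamese land reform, in which plots have fixed areas and should be close to squares. They impose two-stage guillotine cuts and prove, among other results, that the resulting problem \textsc{Col-Aspect-Ratio} is NP-hard. Their reduction uses very small rectangles to constrain the layout, and it is the starting point of this work. In information visualization, \AR{} is the problem of drawing an optimal single-level rectangular treemap, commonly handled by the squarified heuristic of Bruls, Huizing and van Wijk (2000).

\medskip\noindent\textbf{Complexity and approximation.}
Constant approximation ratios are known for the sum of the perimeters and for the largest perimeter (Beaumont et al.\ 2002; Nagamochi and Abe 2007; Mohammadi and Behroozi 2023). For \AR, de Berg, Speckmann and van der Weele (2014) proved that deciding whether $\Phi^*=1$ is strongly NP-hard. Their reduction from square packing gives no constant gap, and we know of no earlier result which does. Bounded aspect ratios can always be achieved if L-shaped pieces are allowed (de Berg et al.\ 2014), or if the areas may be slightly distorted (de Berg, Onak and Sidiropoulos 2013).

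\medskip\noindent\textbf{Techniques.}
A partition without crosses can realize any list of areas while keeping the incidences between rectangles and maximal segments (Wimer, Koren and Cederbaum 1988; Eppstein et al.\ 2012). We do not use this theorem, but it suggests that the constraints on the areas come from crosses. Polynomial relations between areas were obtained by dimension counting, for triangulations, by Abrams and Pommersheim (2014). The proofs of Theorem~\ref{guill}(ii) and Lemma~\ref{chain} borrow from the ruler folding problem of Hopcroft, Joseph and Whitesides (1985): the first uses their dynamic program, and the second their ruler with two alternating link lengths. The algorithm of Theorem~\ref{guill}(i) is that of Mohammadi and Behroozi (2023); only its comparison with $\Phi^*_G$ is ours.

\section{ASPECT-RATIO with guillotine cuts can be approximated within $\cO(n^4)$}

In this section $a_1\ge\dots\ge a_n$, $T_i=\sum_{j\ge i}a_j$ and $\rho=\Phi^*_G$. A guillotine partition is viewed as a binary tree whose nodes are rectangles. In an optimal tree, both sides of any node containing rectangle $i$ have length at least $\sqrt{a_i/\rho}$.

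\begin{theorem}\label{guill}
One can compute in polynomial time (i) a guillotine partition with $\Phi\le\max\{3,\frac32\rho^2\}$, and (ii) a guillotine partition with $\Phi=\cO(n^4\rho)$.
\end{theorem}

\begin{proof}
(i) For $i<n$, take the largest node of an optimal tree which contains rectangle $i+1$ and no rectangle of index at most $i$. Its sibling contains such a rectangle, so their common side has length at least $\sqrt{a_i/\rho}$. Its other side has length at least $\sqrt{a_{i+1}/\rho}$. Therefore
\begin{equation}\label{lb}
a_ia_{i+1}\le\rho^2\,T_{i+1}^2 .
\end{equation}

Build a tree by repeatedly merging the two groups of smallest area. Then, from the root down, cut each node parallel to its shorter side. When groups of areas $x\le y$ are merged, every existing group with two or more elements has area at most $2x$, since each of its two parts had area at most $x$. Thus, if $y>2x$, all groups except the smallest are singletons, and so $x=T_{i+1}$ and $y=a_i$ for some $i$.

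Let $\rho'=\max\{3,\frac32\rho^2\}$. We claim that the shorter side $s$ of each node satisfies $s^2\ge a_j/\rho'$ for all rectangles $j$ in the node. This holds at the root. If a node has area $A$, a child of area $x$ has sides $s$ and $x/s$, and $(x/s)^2\ge x^2/A$. For $x\ge A/3$, this is at least $x/3$. Otherwise $x=T_{i+1}$ and $A\le\frac32a_i$, so that \eqref{lb} gives $x^2/A\ge a_{i+1}/\rho'$. The claim follows, and at the leaves it gives $\Phi\le\rho'$.

(ii) Consider the partitions which slice off rectangles $1,2,\dots,n-1$ in this order. Let $r_i=\ln(\text{width}/\text{height})$ for the remaining region of area $T_i$. Then $r_{i+1}=r_i\pm d_i$, where $d_i=\ln(T_i/T_{i+1})$ and the sign is the direction of the cut. Since $a_i\ge T_i/n$, we have $\Phi\le n\exp(\max_i|r_i|)$. Round $r_1$ and the $d_i$ to multiples of $1/n$. Dynamic programming over the pairs $(i,r_i)$ then minimizes $\max_i|r_i|$ within an additive error of $2$, in polynomial time. It remains to show that good signs exist.

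Shrink the region continuously through the nodes on the path from the root to leaf $n$ in an optimal tree. Then $\ln(\text{width}/\text{height})$ is a piecewise linear function of $\ln(\text{area})$ with slopes $\pm1$. Its slope changes only when the area is a subset sum of the $a_j$. Its absolute value is at most $\ln(n\rho)$ at the nodes, and hence everywhere. Let $r_i^*$ be its value at area $T_i$, and let $e_i=r_i-r_i^*$, so that $e_1=0$.
\begin{itemize}[nosep]
\item If $d_i\le\ln(n+1)$, choose the sign opposite to that of $e_i$. Since $|r^*_{i+1}-r^*_i|\le d_i$, we get $|e_{i+1}|\le\max\{|e_i|,2\ln(n+1)\}$.
\item Otherwise $\ln(T_i/a_i)\le1/n$, and no subset sum lies strictly between $T_{i+1}$ and $a_i$. Hence $r^*_{i+1}-r^*_i$ is within $2/n$ of $\pm d_i$. Choosing that sign gives $|e_{i+1}|\le|e_i|+2/n$.
\end{itemize}
Thus $\max_i|r_i|\le\ln(n\rho)+2\ln(n+1)+2$, which proves (ii).
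\end{proof}

\section{Tiny rectangles and crosses}

From now on, partitions need not be guillotine. This section gives the geometric facts used in the reduction. The first two lemmas describe the two directions of Figure~\ref{fig}.

\begin{lemma}\label{open}
For every $\delta>0$ there is $\delta'>0$ with the following property. Let $A_1,\dots,A_4\in[1-\delta',1+\delta']$ satisfy $A_1A_3=A_2A_4$, and let $0<\tau\le\delta'$. Then some rectangle of aspect ratio at most $1+\delta$ has a partition with areas $A_1,\dots,A_4,\tau$ and $\Phi\le1+\delta$.
\end{lemma}

\begin{proof}
For small $x,y$, define $w_i$ and $h_i$ successively by $w_ih_i=A_i$ and
\[
w_1=1,\qquad h_2=h_1-y,\qquad w_3=w_2-x,\qquad h_4=h_3-y .
\]
These rectangles form the pinwheel of Figure~\ref{fig} around an $x\times y$ rectangle if $E:=w_4-w_1-x$ is zero. The function $E$ is smooth in $(x,y,A_1,\dots,A_4)$ near $(0,0,1,1,1,1)$, and at this point $\partial_xE=-2$ and $\partial_yE=2$. For $x=y=0$ we have $E=A_2A_4/(A_1A_3)-1=0$. Consider the arc on which $xy=\tau$ and $(1+\delta)^{-1}\le y/x\le1+\delta$. By the mean value theorem, $E=(2+o(1))y-(2+o(1))x$ on this arc, uniformly as $\delta'\to0$. For small $\delta'$, the function $E$ thus has opposite signs at the two ends of the arc, and it vanishes in between. All $w_i$ and $h_i$ tend to $1$ as $\delta'\to0$, which gives the remaining bounds.
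\end{proof}

\begin{lemma}\label{close}
Let a rectangle be partitioned into at least one \emph{main} rectangle and some \emph{tiny} rectangles. Suppose that all sides of main rectangles are longer than $\mu$, and that the total width and the total height of the tiny rectangles are both at most $\mu$. Then, for some $h$:
\begin{enumerate}[nosep,label=(\alph*)]
\item the tiny rectangles split into $h$ groups, each of which tiles a rectangle;
\item after each width and height is reduced by at most $\mu$, the main rectangles form a partition of a rectangle with at least $h$ crosses.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the projections of the union of the closed tiny rectangles on the two axes. A \emph{window} is a product of a connected component of $X$ and one of $Y$. Windows are disjoint, their sides are at most $\mu$, and each tiny rectangle lies in one window. We group the tiny rectangles by window.

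To avoid boundary cases, temporarily add four main rectangles around the region: two long slabs above and below it, and two rectangles of its own height on its left and right. Fix a window $Q$ which contains a tiny rectangle. Enlarge it slightly on all sides to a rectangle $Q^+$. We choose the enlargement so small that $Q^+$ meets no other window, that its sides are shorter than all sides of main rectangles, and that its projections acquire no new coordinate of a side of any rectangle. Then the boundary of $Q^+$ is covered by main rectangles, and each corner of $Q^+$ lies in exactly one of them. By comparing side lengths, every main rectangle which meets $Q^+$ contains a corner of $Q^+$. If it meets a side of $Q^+$, it contains an end of that side.

Suppose that one main rectangle contains two adjacent corners of $Q^+$, say the upper ones. The rectangles at the two lower corners must extend up to it, and together they cover the lower side. Hence main rectangles cover $Q^+$, which is impossible. So the four corners lie in four different main rectangles. None of these is an added rectangle, since if $Q^+$ left the region, an added rectangle would contain two of its corners.

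Inside $Q^+$, these four rectangles have the form
\[
\{x\le x_1,\,y\ge y_1\},\quad\{x\ge x_1,\,y\ge y_2\},\quad\{x\ge x_2,\,y\le y_2\},\quad\{x\le x_2,\,y\le y_1\},
\]
where all points $(x_i,y_j)$ belong to $Q$. They cover every point of $Q^+$ outside the open rectangle $Z$ lying between $x_1,x_2$ and between $y_1,y_2$. Each of them either contains $Z$ or avoids it. Since $Q$ contains a tiny rectangle, $Z$ is nonempty and all four avoid it. The tiny rectangles of $Q$ thus tile the closure of $Z$, which proves (a).

For (b), apply the map $(x,y)\mapsto(x-|X\cap(-\infty,x]|,\ y-|Y\cap(-\infty,y]|)$, where $|\cdot|$ denotes length. It is continuous and monotone in each coordinate, and it sends the windows to distinct points. The images of the main rectangles therefore partition the image of the region, and their sides shrink by at most $\mu$. The image of each window $Q$ considered above is a corner of four of them.
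\end{proof}

We next choose tiny areas for which every group is small. For integers $q\ge3$ and $g\ge16$, let
\begin{equation}\label{tau}
\tau_1=g^{-q},\qquad \tau_{j+1}=g^{-\gamma_j}\tau_j,\qquad
\gamma_j=\begin{cases}q&\text{if $j$ is odd,}\\ q-1&\text{if $j$ is even.}\end{cases}
\end{equation}
If a rectangle of area $\tau_j$ has aspect ratio at most $g^{q-1}$, its sides are at most $\sigma_j:=\sqrt{g^{q-1}\tau_j}$. Note that $\sigma_1=g^{-1/2}$ and $\sigma_{j+1}\le\sigma_j/2$.

\begin{lemma}\label{chain}
If a rectangle is partitioned, with $\Phi\le g^{q-1}$, into $t$ rectangles whose areas are distinct terms of \eqref{tau}, then $t\le6q$.
\end{lemma}

\begin{proof}
Call the rectangle $R$, assume $t\ge2$, and let $j$ be the smallest index present. The sides of rectangle $j$, and hence those of $R$, are at least $s=\sqrt{\tau_j/g^{q-1}}$. On the other hand,
\[
\sum_{i\ge j+2}\sigma_i\le2\sigma_{j+2}=2g^{-1/2}s\le s/2 .
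\]
Consequently, if a horizontal or vertical chord of $R$ avoids rectangle $j$, then rectangle $j+1$ is present and covers at least half of that chord. Such chords cannot exist in both directions, as this would give $\tau_{j+1}\ge\tau_j/4$. Hence rectangle $j$ spans $R$ in one direction. It cannot leave space on both of its sides, as rectangle $j+1$ would have to lie on both. Removing rectangle $j$ therefore leaves a rectangle, which contains rectangle $j+1$.

By induction, the indices present are consecutive, and for each of them the rectangles of index at least $i$ form a rectangle $R_i$. Its area lies between $\tau_i$ and $(1+2/g)\tau_i\le g^{1/8}\tau_i$. Let $r_i=\log_g(\text{width}/\text{height})$ for $R_i$. Since $R_i$ shares a full side with rectangle $i$ and with $R_{i+1}$,
\[
|r_i|\le q-\tfrac78\qquad\text{and}\qquad \gamma_i-\tfrac18\le|r_{i+1}-r_i|\le\gamma_i+\tfrac18 .
\]
Two successive steps in the same direction would move $r_i$ by at least $2q-\frac54$, whereas all $r_i$ lie in an interval of length $2q-\frac74$. So the directions alternate. By symmetry, assume that the steps of odd index go up. Then $r_{i+2}-r_i\ge\frac34$ for all $i$, whence $\frac34\lfloor(t-1)/2\rfloor\le2q-\frac74$ and $t\le6q$.
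\end{proof}

The last two lemmas turn crosses into relations between a few areas. For a set $P$ of rectangles, let $\ell(P)$ be the number of distinct lines which contain a side of a member of $P$.

\begin{lemma}\label{sep}
There is an absolute constant $c_0$ such that, for every $K\ge1$, the rectangles of a partition with $n$ rectangles and $h$ crosses can be split into sets $P_1,\dots,P_r$ of size at most $K$ with
\[
\sum_{t=1}^r\ell(P_t)\le n+3-h+c_0\,n/\sqrt K .
\]
\end{lemma}

\begin{proof}
Call a point a \emph{junction} if it is a corner of some rectangle. A junction is a corner of the region, a T-junction or a cross. If there are $T$ T-junctions, counting corners gives $4n=4+2T+4h$. Consider the maximal horizontal and vertical segments in the union of all boundaries. Apart from the four sides of the region, each of them ends in two T-junctions, and each T-junction is an end of exactly one of them. Their number is therefore $4+T/2=n+3-h$.

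Form a graph whose nodes are the junctions and the rectangles. Join consecutive junctions on each maximal segment, and join each rectangle to its four corners. This graph is planar, has $\cO(n)$ nodes, and has maximum degree at most $8$. By Lipton and Tarjan (1980), every planar graph with $\nu$ nodes has a set of $\cO(\nu/\sqrt K)$ nodes whose removal leaves components with at most $K$ nodes. Delete the $x=\cO(n/\sqrt K)$ edges incident to such a set, and let $P_1,\dots,P_r$ be the sets of rectangles in the resulting components.

The maximal segments are paths of the graph, and each deleted edge on them splits one path into two. If a rectangle keeps its four edges, each of its sides is collinear with one of the resulting paths in its own component. (A path reduced to a single junction keeps the line of its segment.) For any other rectangle, we charge its four lines to one of its deleted edges. This gives $\sum_t\ell(P_t)\le n+3-h+4x$.
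\end{proof}

\begin{lemma}\label{poly}
For every $t\ge1$ there is a nonzero polynomial $F_t\in\mathbb Z[y_1,\dots,y_t]$ which vanishes at the areas of every list $P$ of $t$ rectangles with $\ell(P)<t$.
\end{lemma}

\begin{proof}
The coordinates of the sides can be taken from $t-1$ numbers $\xi_1,\dots,\xi_{t-1}$. Once we fix which number serves each side, the areas are $t$ polynomials of the form $(\xi_a-\xi_b)(\xi_c-\xi_d)$. Any $t$ polynomials in $t-1$ variables over $\mathbb Q$ are algebraically dependent, so they satisfy a nonzero integer polynomial. Let $F_t$ be the product of one such polynomial for each of the finitely many assignments.
\end{proof}

\section{Inapproximability results}

\begin{theorem}\label{main}
Fix an integer $q\ge3$ and $\varepsilon>0$. From a Boolean formula $\varphi$, one can compute in polynomial time integers $n$ and $g_0$, polynomially bounded in $|\varphi|$, with the following property. For every integer $g\ge g_0$, one can compute in time polynomial in $|\varphi|$ and $\log g$ an instance of \AR{} with a square region, $n$ rectangles and $\Gamma=g^q$, such that:
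\begin{itemize}[nosep]
\item if $\varphi$ is satisfiable, then $\Phi^*\le1+\varepsilon$;
\item otherwise, $\Phi^*>g^{q-1}=\Gamma^{1-1/q}$.
\end{itemize}
\end{theorem}

We first describe the graph problem from which we reduce, then the instance, and finally its analysis.

\subsection{Fragmented sets in graphs of bounded degree}

\begin{definition}
A set of vertices is \emph{$K$-fragmented} if every connected component of the subgraph which it induces has at most $K$ vertices.
\end{definition}

We use the following consequence of the PCP theorem, due to Alon, Feige, Wigderson and Zuckerman (1995). \emph{For every constant $C'>1$ there is $\Delta_0$ such that, given a graph $G_0$ of maximum degree at most $\Delta_0$ and an integer $m_0$, it is NP-hard to distinguish $\alpha(G_0)\ge m_0$ from $\alpha(G_0)<m_0/C'$.} Here $\alpha$ is the independence number. In the next lemma, it is essential that $\Delta$ does not depend on $K$.

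\begin{lemma}\label{graph}
For every $C\ge1$ there is $\Delta$ such that the following problem is NP-hard for every fixed $K$. Given a graph $G=(V,E)$ of maximum degree at most $\Delta$ and an integer $m$ with $\max\{K,|V|/(\Delta+1)\}\le m\le|V|$, distinguish between:
\begin{itemize}[nosep]
\item \textsc{Yes}: $G$ has an independent set of size $m$;
\item \textsc{No}: every $K$-fragmented set of $G$ has fewer than $m/C$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
Take $G_0=(V_0,E_0)$ and $m_0$ as above, with $C'=2C$. We may assume that $|V_0|/(\Delta_0+1)\le m_0\le|V_0|$, since the answer is immediate otherwise. Let $\beta=1/(6C(\Delta_0+1))$, $d=\lceil2/\beta^2\rceil$ and $B=\lceil K/\beta\rceil$.

There is a bipartite graph $H$ on $B+B$ vertices, of maximum degree at most $d$, with an edge between any two sets of at least $\beta B$ vertices on opposite sides. Indeed, a union of $d$ independent random perfect matchings fails with probability at most $4^B(1-\beta)^{\beta Bd}\le4^Be^{-2B}<1$. Obtain $G$ by replacing each vertex of $G_0$ by a \emph{cloud} of $B$ vertices, and each edge by a copy of $H$. Set $\Delta=d\Delta_0$ and $m=Bm_0$. The bounds on $m$ hold, and $\alpha(G_0)\ge m_0$ implies $\alpha(G)\ge m$.

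Let $U$ be $K$-fragmented, and call a cloud heavy if it contains at least $3\beta B$ vertices of $U$. Suppose that two adjacent clouds are heavy. Collect components of $U$ one at a time, until they include at least $\beta B$ vertices of one of the two clouds. They then include fewer than $\beta B+K\le2\beta B$ vertices of the other cloud, in which the remaining components thus have at least $\beta B$ vertices. By the choice of $H$, an edge joins two different components, a contradiction. The heavy clouds therefore form an independent set of $G_0$. If $\alpha(G_0)<m_0/(2C)$, we obtain $|U|\le B\alpha(G_0)+3\beta B|V_0|<m/C$.
\end{proof}

\subsection{Construction of the instance}

Apply Lemma~\ref{graph} with $C=12q$ to obtain $\Delta$. Fix an integer $k\ge2$ with $k^2>\Delta$, and then an integer $K$ such that
\begin{equation}\label{K}
\frac3K+\frac{16c_0k^2(\Delta+1)}{\sqrt K}\le\frac1{12q}.
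\end{equation}
These constants and the polynomials $F_1,\dots,F_K$ do not depend on the input. Let $(G,m)$ be the instance of Lemma~\ref{graph} produced from $\varphi$, and let $s=\lceil\sqrt{|V|}\,\rceil$.

\medskip\noindent\textbf{Main rectangles.}
A main rectangle is either \emph{large}, with nominal area $1$, or \emph{medium}, with nominal area $1/k^2$. We create:
\begin{itemize}[nosep]
\item[--] for each edge $e$, a medium rectangle, also called $e$;
\item[--] for each vertex $v$, three large rectangles $b_v,c_v,d_v$, a medium \emph{key} rectangle $p_v$, and $k^2-1-\deg(v)$ further medium rectangles;
\item[--] medium fillers, as few as needed to make the number of medium rectangles a multiple of $k^2$; and
\item[--] large fillers, to bring the total nominal area to $4s^2$.
\end{itemize}
The last step is possible because the nominal area before it is an integer not exceeding $4|V|$. Let $M_v$ be the set of $k^2$ medium rectangles created for $v$ and for the edges at $v$. The number $n_0$ of main rectangles satisfies
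\begin{equation}\label{n0}
n_0\le4s^2k^2\le16k^2(\Delta+1)\,m .
\end{equation}

\noindent\textbf{Symbolic areas.}
Introduce a variable $z_i$ for each main rectangle $i$ which is not a key. Let $f_i$ be $z_i$ times the nominal area of $i$, except that $f_{b_v}=z_{b_v}z_{d_v}$. For the keys, let
\[
f_{p_v}=z_{b_v}z_{c_v}-\sum_{i\in M_v\setminus\{p_v\}}f_i .
\]
At $z=(1,\dots,1)$, every $f_i$ equals the nominal area of $i$. Moreover, for every $v$ we have the identity
\begin{equation}\label{rel}
\Big(\sum_{i\in M_v}f_i\Big)f_{d_v}=f_{b_v}f_{c_v}.
\end{equation}
Call a set $P$ of main rectangles \emph{free} if the polynomials $(f_i)_{i\in P}$ are algebraically independent.

\begin{lemma}\label{free}
Let $P_1,\dots,P_r$ be disjoint sets of at most $K$ main rectangles each. There is a $K$-fragmented set $U\subseteq V$ such that every $P_t\setminus\{p_v:v\in U\}$ is free.
\end{lemma}

\begin{proof}
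Fix $t$ and start with $U_t=\{v:p_v\in P_t\}$. As long as some $v\in U_t$ has an edge $e=uv$ with $e\notin P_t$ and $u\notin U_t$, remove $v$ from $U_t$. Let $v_1,v_2,\dots$ be the removed vertices in order, and let $e_1,e_2,\dots$ be the edges used. For $j>i$, the vertex $v_j$ is not an end of $e_i$. In particular, the $e_i$ are distinct.

For the final $U_t$, consider the polynomials indexed by $P_t\setminus\{p_v:v\in U_t\}$. Take their Jacobian at $z=(1,\dots,1)$ with respect to the variables of the non-key members of $P_t$ and the variables $z_{e_i}$. The non-key polynomials do not involve any $z_{e_i}$, because $e_i\notin P_t$. Their Jacobian in their own variables is triangular with nonzero diagonal. The block $(\partial f_{p_{v_j}}/\partial z_{e_i})$ is triangular with diagonal entries $-1/k^2$. The whole Jacobian is thus nonsingular. The image of these polynomials contains an open set, so they are algebraically independent.

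Let $U=\bigcup_tU_t$. The sets $U_t$ are disjoint and have at most $K$ vertices each. If an edge $e$ joined $U_t$ to $U_{t'}$ with $t\ne t'$, the stopping rule would give both $e\in P_t$ and $e\in P_{t'}$. Hence $U$ is $K$-fragmented.
\end{proof}

\noindent\textbf{Numerical areas.}
Let $\eta>0$ be a small constant, to be fixed in terms of $k$ and $\varepsilon$. Let $D\ge1$ bound the degrees of $F_1,\dots,F_K$. For each nonempty set $P$ of at most $K$ main rectangles, listed in a fixed order, compute
\[
H_P(z)=F_{|P|}\big((f_i(z))_{i\in P}\big).
\]
There are at most $(n_0+1)^K$ such polynomials. Each involves $\cO(1)$ variables and has degree at most $2D$, and $k^{2D}H_P$ has integer coefficients. If $P$ is free, then $H_P\neq0$.

Set $J=2D(n_0+1)^K$ and $W=\lceil J/\eta\rceil$. Give the variables, one at a time, values in $\{1+j/W:j=0,\dots,J\}$, in such a way that no nonzero $H_P$ becomes the zero polynomial. This is possible because each $H_P$ excludes at most $2D$ values at each step. We obtain in polynomial time a point $z^*$ with coordinates in $[1,1+\eta]$ such that, by clearing denominators,
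\begin{equation}\label{theta}
|H_P(z^*)|\ge\theta:=(kW)^{-2D}\qquad\text{for every free $P$ with $1\le|P|\le K$.}
\end{equation}

Main rectangle $i$ receives the area $a_i=f_i(z^*)$. We take $\eta$ small enough that each $a_i$ is within a factor $2$ of its nominal value. Finally, we add $m$ tiny rectangles with the areas $\tau_1,\dots,\tau_m$ of \eqref{tau}, so that $n=n_0+m$. The region is the square with the required total area, and its side is at most $3s$. Rescaling it to the unit square makes all data rational and changes neither $\Phi^*$ nor $\Gamma$.

Let $\Lambda$ be a Lipschitz constant, for the maximum norm, of every $F_t$ on $[0,2]^t$ with $t\le K$. Put $\mu=2g^{-1/2}$. We choose $g_0\ge4k^2$ such that, for all $g\ge g_0$,
\begin{equation}\label{mu}
\mu<\frac1{6k^2s}\qquad\text{and}\qquad 6s\mu\Lambda<\theta .
\end{equation}
A polynomially bounded $g_0$ suffices, since $1/\theta$ is polynomial in $n_0$. The main areas lie in $[1/(2k^2),2]$, the smallest of them is at most $1$, and $m\ge2$. Hence $\Gamma=\tau_1/\tau_2=g^q$.

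\subsection{Analysis of the reduction}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume first that $G$ has an independent set $I$ of size $m$. Below, $o(1)$ denotes a quantity which tends to $0$ as $\eta\to0$ and $g\to\infty$, uniformly in $G$. We use the following observation. Let a rectangle of aspect ratio $1+o(1)$ be cut into $j$ layers of $j$ pieces each, with prescribed areas that are within a factor $1+o(1)$ of each other. Then every piece has aspect ratio $1+o(1)$, uniformly in $j$.

The sets $M_v$ with $v\in I$ are disjoint. Split the other medium rectangles arbitrarily into sets of size $k^2$. Call each of all these sets, as well as each large rectangle, a \emph{cell}. There are $4s^2$ cells, each of area $1+o(1)$. For every $v\in I$, form a \emph{block} from the cells $M_v,b_v,d_v,c_v$ and one of the $m$ tiny rectangles. Split the remaining cells into blocks of four. We obtain $s^2$ blocks of area $4+o(1)$, and by the observation we can give them regions of aspect ratio $1+o(1)$.

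A block without a tiny rectangle is cut into $2\times2$ cells. For the other blocks, identity \eqref{rel} allows us to apply Lemma~\ref{open}. The resulting pinwheel is fitted to the region of the block by a map $(x,y)\mapsto(\lambda x,y/\lambda)$ with $\lambda=1+o(1)$. Finally, each cell of medium rectangles is cut into $k\times k$ pieces. All aspect ratios are $1+o(1)$. Taking $\eta$ small enough and $g_0$ above a suitable constant gives $\Phi^*\le1+\varepsilon$.

Conversely, assume that some partition has $\Phi\le g^{q-1}$. We show that $(G,m)$ is not a \textsc{No} instance. A main rectangle has area at least $1/(2k^2)$ and lies in a square of side at most $3s$, so its sides are at least $1/(6k^2s)>\mu$. The total width and the total height of the tiny rectangles are at most $\sum_j\sigma_j\le\mu$. Hence Lemma~\ref{close} applies. By Lemma~\ref{chain}, each group contains at most $6q$ tiny rectangles. We thus obtain a partition into the $n_0$ main rectangles alone, with at least $m/(6q)$ crosses, and with areas $a'_i\in[0,2]$ such that $|a_i'-a_i|\le6s\mu$.

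Apply Lemma~\ref{sep} to this partition to obtain $P_1,\dots,P_r$. Let $U$ be the set given by Lemma~\ref{free}, and put $P'_t=P_t\setminus\{p_v:v\in U\}$. We claim that $|P'_t|\le\ell(P_t)$ for every $t$. Otherwise $\ell(P'_t)<|P'_t|$, and by Lemma~\ref{poly} the polynomial $F_{|P'_t|}$ vanishes at $(a'_i)_{i\in P'_t}$. By \eqref{mu}, this gives $|H_{P'_t}(z^*)|\le6s\mu\Lambda<\theta$. Since $P'_t$ is free, this contradicts \eqref{theta}.

Summing the claim over $t$ yields
\[
n_0-|U|=\sum_t|P'_t|\le\sum_t\ell(P_t)\le n_0+3-\frac m{6q}+\frac{c_0n_0}{\sqrt K}.
\]
By \eqref{K}, \eqref{n0} and $m\ge K$, we have $3+c_0n_0/\sqrt K\le m/(12q)$. Therefore the $K$-fragmented set $U$ has at least $m/(12q)=m/C$ vertices, as required.
\end{proof}

\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1)$ and $c\ge1$, and let $N$ denote the binary length of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates \AR{} within $\Gamma^{1-\varepsilon}$, within $2^{n^c}$, or within $2^{N^{1-\varepsilon}}$, even in a square region. The same holds when the objective is the average aspect ratio of the rectangles.
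\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $q\ge\max\{3,2/\varepsilon\}$ and $g=2^b\ge\max\{g_0,2n\}$. For either objective, the optimum is at most $2$ if $\varphi$ is satisfiable, and greater than $g^{q-1}/n\ge2g^{q-2}$ otherwise. It thus suffices to choose a polynomially bounded $b$ for which the ratio in question is at most $g^{q-2}$. For $\Gamma^{1-\varepsilon}$, this follows from the choice of $q$. For $2^{n^c}$, take $b\ge n^c$. For the last ratio, the construction gives $N\le pb$, where $p$ is polynomial in $|\varphi|$ and independent of $b$. Taking $b\ge p^{1/\varepsilon}$ gives $N^{1-\varepsilon}\le b^{1-\varepsilon^2}\le b$.
\end{proof}

\section{Conclusions}

We have determined the approximability of \AR{} up to an arbitrarily small loss in the exponent. Unless $\mathrm P=\mathrm{NP}$, the $\cO(\Gamma)$ guarantee of Nagamochi and Abe cannot be improved to $\Gamma^{1-\varepsilon}$, even on instances which admit a partition into near-squares. This separates the aspect ratio from the two perimeter objectives, which have constant-factor algorithms. It also gives a complexity-theoretic reason for using guillotine cuts, area tolerances or non-rectangular pieces in applications.

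Two questions remain open. In our instances the ratio between consecutive areas can be polynomial in $n$, but the ratio between the largest and the smallest area is exponential. We do not know the approximability of the problem when the latter is polynomial, or when $\Gamma$ is a fixed constant. We also do not know whether $\Phi^*_G$ can be approximated within a constant factor.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Abrams, A., Pommersheim, J. (2014). Spaces of polygonal triangulations and Monsky polynomials. \emph{Discrete \& Computational Geometry} 51.
\item Alon, N., Feige, U., Wigderson, A., Zuckerman, D. (1995). Derandomized graph products. \emph{Computational Complexity} 5, 60--75.
\item Beaumont, O., Boudet, V., Rastello, F., Robert, Y. (2002). Partitioning a square into rectangles: NP-completeness and approximation algorithms. \emph{Algorithmica} 34.
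\item de Berg, M., Onak, K., Sidiropoulos, A. (2013). Fat polygonal partitions with applications to visualization and embeddings. \emph{Journal of Computational Geometry} 4. arXiv:1009.1866.
\item de Berg, M., Speckmann, B., van der Weele, V. (2014). Treemaps with bounded aspect ratio. \emph{Computational Geometry} 47. arXiv:1012.1749.
\item Bruls, M., Huizing, K., van Wijk, J.J. (2000). Squarified treemaps. \emph{Data Visualization 2000}.
\item Bui, Q.T., Vidal, T., H\`a, M.H. (2018). On three soft rectangle packing problems with guillotine constraints. arXiv:1805.03631.
\item Eppstein, D., Mumford, E., Speckmann, B., Verbeek, K. (2012). Area-universal and constrained rectangular layouts. \emph{SIAM Journal on Computing} 41.
\item Hopcroft, J., Joseph, D., Whitesides, S. (1985). On the movement of robot arms in 2-dimensional bounded regions. \emph{SIAM Journal on Computing} 14.
\item Lipton, R.J., Tarjan, R.E. (1980). Applications of a planar separator theorem. \emph{SIAM Journal on Computing} 9.
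\item Mohammadi, R., Behroozi, M. (2023). A divide and conquer approximation algorithm for partitioning rectangles. arXiv:2308.16899.
\item Nagamochi, H., Abe, Y. (2007). An approximation algorithm for dissecting a rectangle into rectangles with specified areas. \emph{Discrete Applied Mathematics} 155.
\item Wimer, S., Koren, I., Cederbaum, I. (1988). Floorplans, planar graphs, and layouts. \emph{IEEE Transactions on Circuits and Systems} 35.
\end{list}

\end{document}
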